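# The critical temperature of the feedback arc set problem on random regular digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take a random digraph with $N$ vertices, each having $\alpha\ge2$ in-coming and $\alpha$ out-going arcs. Give each ordering of the vertices the weight $e^{-\beta R}$, where $R$ is its number of feedback arcs. We prove that this system has a phase transition at $\beta=\pi\sqrt{2/(\alpha-1)}$. Up to this point the logarithm of the mean weight is $\alpha N\ln[(1-e^{-\beta})/\beta]+o(N)$ with high probability, and beyond it the logarithm is smaller by an amount of order $N$. For the problem of dividing the digraph into $D$ equal layers, we obtain the exact transition point when $D=2$ or $D\ge32$, and an upper bound for the other $D$. The proof maps the problem to a chiral clock model and establishes a sharp entropy contraction inequality for its transfer kernel. As an application we count, to exponential order, the orderings whose fraction of feedback arcs is at most $\rho$, for $\rho$ above an explicit critical value.

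## 1 Introduction

A ranking of the vertices of a directed graph (digraph) splits the arcs into those that point down the ranking and those that point up. The upward arcs meet every directed cycle, so they form a feedback arc set (FAS). Minimizing their number is a basic way of extracting a hierarchy from a directed network. The generating function of this number over all rankings is the Eulerian polynomial of the digraph [3]. It is also the partition function explored by simulated annealing for the FAS problem [2].

Xu and Zhou [1] approached the problem by dividing the vertices into $D$ layers of equal size and letting $D$ grow. They studied this $D$-segmentation problem by the replica-symmetric cavity method, concentrating on low temperatures. One of their ensembles is the balanced regular random (BRR) digraph, in which all in-degrees and out-degrees equal $\alpha$. There they found a negative entropy at low temperature for $D=4$, and they pointed to this ensemble as the natural place to begin a rigorous analysis.

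In a BRR digraph all large neighbourhoods look alike, apart from a vanishing fraction, so degrees give no hint about where a vertex belongs. We ask how far such a digraph can be cooled before its free energy departs from the featureless, paramagnetic value. For orderings the answer is

$$\beta_\infty=\pi\sqrt{\frac{2}{\alpha-1}}\qquad\text{for every integer }\alpha\ge2 .$$

We obtain the corresponding exact value for $D$ layers when $D=2$ or $D\ge32$. To our knowledge, the transition point of the FAS problem has not previously been determined on any sparse random digraph ensemble.

The factor $\pi$ comes from a circle hidden in the problem. Every cut of a balanced digraph is crossed equally often in both directions, so the top layer can be moved to the bottom at no cost. This property is well known in the combinatorics of Eulerian digraphs [4, 5]. It turns $D$-segmentation into a clock model, and our transition point is the Kesten–Stigum point [6] of that model.

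The main difficulty is to exclude an earlier transition. The Kesten–Stigum bound is exact on trees for the Ising model [7]. According to recent preprints [9], it is also exact for the three-state and the ferromagnetic four-state Potts models. It is not exact for Potts models with five or more states [8]. Here it is exact even though the number of states tends to infinity. We prove this by a sharp entropy contraction inequality, which is the main new ingredient. The use of such inequalities on trees follows [7, 10], and a sharp logarithmic Sobolev inequality of a similar character is known for finite cycles [13].

The passage between trees and random graphs follows the ideas of Coja-Oghlan et al. [12] and Shriver [11], whose work also essentially covers the Ising case $D=2$. We give this part in full because our layer sizes are fixed, our kernel is not reversible, and we need estimates uniform in $D$.

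Section 2 defines the model and states the main theorem. Section 3 treats the clock model and proves the entropy inequality. Section 4 proves the main theorem, and Sec. 5 applies it to counting orderings. Section 6 lists what remains open.

## 2 Model

Fix an integer $\alpha\ge2$, and put $M=\alpha N$ and $b=2\alpha-1$. A BRR digraph $G$ is chosen uniformly among the digraphs on $\{1,\dots,N\}$ without loops or parallel arcs in which all in-degrees and out-degrees equal $\alpha$.

For $2\le D<\infty$, let $\Omega_D$ be the set of configurations $h=(h_1,\dots,h_N)\in\{1,\dots,D\}^N$ in which each of the lowest $N\bmod D$ layers has $\lceil N/D\rceil$ vertices and each other layer has $\lfloor N/D\rfloor$. Let $\Omega_\infty$ be the set of the $N!$ orderings, in which every vertex has its own layer. The energy and the normalized partition function are

$$R(h)=\#\{(i,j)\in G:\ h_i<h_j\},\qquad Z_D(\beta)=\frac1{|\Omega_D|}\sum_{h\in\Omega_D}e^{-\beta R(h)} . \tag{1}$$

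The minimum of $R$ over $\Omega_\infty$ is the size of a minimum FAS. For $\beta>0$ define

$$\phi_D(\beta)=\alpha\ln\frac{1-e^{-\beta}}{D(1-e^{-\beta/D})},\qquad \beta_D=2D\,\operatorname{arsinh}\frac{\sin(\pi/D)}{\sqrt{2\alpha-2}} . \tag{2}$$

Their limits as $D\to\infty$ are

$$\phi_\infty(\beta)=\alpha\ln\frac{1-e^{-\beta}}{\beta},\qquad \beta_\infty=\pi\sqrt{\frac2{\alpha-1}} .$$

Limits in $N$ are always taken with $\alpha,\beta,D$ fixed. "With high probability" (w.h.p.) means with probability tending to one.

**Theorem 1.** *Let $G$ be a BRR digraph with $\alpha\ge2$.*

*(a) If $D=\infty$, $D=2$ or $D\ge32$, and $0<\beta\le\beta_D$, then $N^{-1}\ln Z_D(\beta)\to\phi_D(\beta)$ in probability.*

*(b) For every $D\in\{2,3,\dots,\infty\}$ and every $\beta>\beta_D$, there is $c>0$ such that $N^{-1}\ln Z_D(\beta)\le\phi_D(\beta)-c$ w.h.p.*

The functions $N^{-1}\mathbb E\ln Z_D$ are $\alpha$-Lipschitz in $\beta$, and $\phi_D$ is analytic. For the values of $D$ in part (a), every subsequential limit of these functions is therefore analytic on $(0,\beta_D)$ and singular at $\beta_D$.

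## 3 Paramagnetic mean field theory

In this section $D$ is finite and the layers are identified with $\mathbb Z_D$. We write $\langle\cdot\rangle$ for the uniform average over $\mathbb Z_D$, and $\hat f_k=\langle f(j)e^{-2\pi\mathrm ijk/D}\rangle$. A *density* is a function $f\ge0$ with $\langle f\rangle=1$, and its entropy is $\operatorname{Ent}f=\langle f\ln f\rangle$.

### 3.1 The hidden rotation symmetry

Let $[m]\in\{0,\dots,D-1\}$ be the residue of $m$ modulo $D$. Then $[h_i-h_j]=h_i-h_j+D\,\mathbf 1\{h_i<h_j\}$. In a balanced digraph the differences $h_i-h_j$ sum to zero over the arcs, so

$$R(h)=\frac1D\sum_{(i,j)\in G}[h_i-h_j].$$

Put $x=e^{-\beta/D}$ and $K(m)=(1-x)x^{[m]}/(1-x^D)$. This is a probability distribution on $\mathbb Z_D$, and

$$e^{-\beta R(h)}=e^{N\phi_D}\prod_{(i,j)\in G}D\,K(h_i-h_j). \tag{3}$$

The right side is the weight of a chiral clock model. Uniform messages solve its belief propagation equations and give the value $\phi_D$. In the variables of [1], this fixed point has a constant occupation cost. Its messages are proportional to $x^{h}$ along an arc and to $x^{-h}$ against it.

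Write $Kf(j)=\sum_mK(m)f(j-m)$, and let $K^*$ be the adjoint operator. Put $\vartheta=\beta/(2D)$. The eigenvalues of $K$ and their squared moduli are

$$\lambda_k=\frac{1-x}{1-xe^{-2\pi\mathrm ik/D}},\qquad r_k=|\lambda_k|^2=\Bigl(1+\frac{\sin^2(\pi k/D)}{\sinh^2\vartheta}\Bigr)^{-1}. \tag{4}$$

The quantity $br_1$ increases with $\beta$ and equals $1$ at $\beta=\beta_D$. In particular $r_1\le1/3$ for $\beta\le\beta_D$.

### 3.2 Entropy contraction

**Theorem 2.** *Let $D=2$ or $D\ge32$, and suppose $r_1\le1/3$. Then every density $f$ satisfies*

$$\operatorname{Ent}(Kf)\le r_1\operatorname{Ent}f,\qquad \operatorname{Ent}(K^*f)\le r_1\operatorname{Ent}f .$$

The constant is optimal, as small multiples of the first harmonic show. We reduce the theorem to one inequality that does not involve $\beta$. Define

$$J(F)=\langle(F-1)\ln F\rangle,\qquad \gamma_k=\frac{\sin^2(\pi k/D)}{\sin^2(\pi/D)},\qquad w_k=\frac3{1+2\gamma_k}.$$

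**Proposition 3.** *Let $D=2$ or $D\ge32$. Every positive non-constant density $F$ satisfies*

$$J(F)>\sum_{k=1}^{D-1}w_k|\hat F_k|^2. \tag{5}$$

*Proof of Theorem 2 from Proposition 3.* By reflection it suffices to treat $K$. Put $p=1/r_1\ge3$, and suppose that $\operatorname{Ent}f-p\operatorname{Ent}(Kf)$ has a negative minimum, attained at $f$.

The function $Kf$ is positive, and $t\ln t$ has slope $-\infty$ at zero. Hence the minimizer $f$ is positive. With $g=Kf$ and $\psi=\ln g$, it satisfies

$$\ln f=pK^*\psi+\text{const},\qquad (1-x)f(j)=g(j)-xg(j-1). \tag{6}$$

The first equation is the Lagrange condition, and the second inverts $K$.

Let $Q(j)=\psi(j)-\psi(j-1)$. Then $\langle Q\rangle=0$, and $Q\not\equiv0$ because $f$ is not constant. The second equation in (6) gives $Q>-2\vartheta$ and

$$\ln f(j)-\frac{\psi(j)+\psi(j-1)}2=\Lambda(Q(j)),\qquad \Lambda(q)=\ln\frac{\sinh(\vartheta+q/2)}{\sinh\vartheta}.$$

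Multiply by $Q(j)$ and average. The terms $\psi(j)^2-\psi(j-1)^2$ telescope. The first equation in (6) then gives $\langle Q\Lambda(Q)\rangle=p\langle\psi\,KQ\rangle$.

Put $d_k=1-e^{-2\pi\mathrm ik/D}$. We have $\hat Q_k=d_k\hat\psi_k$, $\operatorname{Re}d_k=|d_k|^2/2$ and $1/\lambda_k=1+xd_k/(1-x)$. Therefore $\operatorname{Re}(\lambda_kd_k)=\tfrac12r_k|d_k|^2\coth\vartheta$, and

$$\langle Q\Lambda(Q)\rangle=\frac{\coth\vartheta}2\sum_{k=1}^{D-1}p\,r_k|\hat Q_k|^2. \tag{7}$$

Since $\tanh$ is concave on $(0,\infty)$, it lies below its tangent at $\vartheta$. Thus, for $q>-2\vartheta$,

$$\Lambda'(q)=\frac1{2\tanh(\vartheta+q/2)}\ge\frac{\coth\vartheta}{2\,(1+q/\sinh2\vartheta)} .$$

The function $F=1+Q/\sinh2\vartheta$ is a positive non-constant density. Integrating the last inequality from $0$ to $Q$, for either sign of $Q$, gives

$$Q\Lambda(Q)\ge\tfrac12\coth\vartheta\,\sinh^2(2\vartheta)\,(F-1)\ln F .$$

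Together with (7), this yields $J(F)\le\sum_{k\ne0}pr_k|\hat F_k|^2$. But $pr_k=p/(1+(p-1)\gamma_k)$ does not increase with $p$, because $\gamma_k\ge1$. Hence $pr_k\le w_k$, which contradicts (5). ∎

### 3.3 The Fourier inequality

We first work on the circle, where integrals are normalized and $J(\Phi)=\int(\Phi-1)\ln\Phi$. Put

$$\Theta(u,v)=\tfrac32u^2-2uv+\tfrac32v^2,\qquad \nu_k=\frac{k+3}{k(k+1)} .$$

**Lemma 4.** *Let $\Phi$ be a probability density on the circle, bounded away from $0$ and $\infty$, and let $c_k=\int\Phi\,e^{-\mathrm ik\theta}$. Then*

$$J(\Phi)\ge2|c_1|^2+\Theta(|c_1|^2,|c_2|)+\sum_{k\ge3}\nu_k|c_k|^2. \tag{8}$$

*Proof.* The entropy form of the first Lebedev–Milin inequality (see [14]) states that

$$\int\Phi\ln\Phi\ge\sum_{k\ge1}|c_k|^2/k. \tag{9}$$

For the other half of $J$ we use the Schur function, as in the classical proof of Szegő's theorem [15]. Let $C(z)=\sum_{k\ge1}c_kz^k$ and $S=C/(1+C)$. The Poisson integral of $\Phi$ is

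$$1+2\operatorname{Re}C=|1+C|^2(1-|S|^2)>0 .$$

Hence $|S|<1$, and $\ln|1+C|$ is harmonic and vanishes at $0$. By Jensen's inequality, for $t<1$,

$$-\int\ln\Phi\ \ge\ -\int\ln\bigl(1-|S(te^{\mathrm i\theta})|^2\bigr)=\sum_{m\ge1}\frac1m\int|S(te^{\mathrm i\theta})|^{2m}.$$

Let $S_{m,k}$ be the coefficient of $z^k$ in $S^m$. Letting $t\to1$ gives

$$-\int\ln\Phi\ge\sum_{k\ge1}\sum_{m=1}^k\frac{|S_{m,k}|^2}m .$$

Since $C=\sum_{m\ge1}S^m$, we have $c_k=\sum_{m=1}^kS_{m,k}$. The inner sum equals $|c_1|^2$ for $k=1$, and $|c_2-c_1^2|^2+|c_1|^4/2$ for $k=2$. For $k\ge3$ it is at least $2|c_k|^2/(k(k+1))$, by the Cauchy–Schwarz inequality. Adding (9) proves (8). ∎

*Proof of Proposition 3.* For $D=2$, inequality (5) reads $t\operatorname{artanh}t>t^2$ for $0<|t|<1$. Now let $D\ge32$ and put

$$\delta=\frac\pi D,\qquad \epsilon=\frac{\delta^2}3<0.00322,\qquad s_k=\frac{\sin k\delta}{k\delta}.$$

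Then $1-s_k\le k^2\epsilon/2$ and $1-s_k^2\le k^2\epsilon$. Write

$$a=\frac{|\hat F_1|}{s_1},\qquad y=|\hat F_2|,\qquad y'=|\hat F_3|,\qquad B^2=\sum_{k=3}^{D-3}w_k|\hat F_k|^2 .$$

The right side of (5) is $2s_1^2a^2+2w_2y^2+B^2$. We have $2w_2<0.673$, and $B^2\ge\frac6{19}y'^2$ because $\gamma_3\le9$.

*Step 1: the high harmonics.* We claim that

$$\sum_{k=3}^{D-3}\nu_ks_k^2|\hat F_k|^2\ge1.4\,B^2. \tag{10}$$

Pair $k$ with $D-k$, where $3\le k\le D/2$, and put $t=k\delta$. Since $2w_k\le3\delta^2/\sin^2t$,

$$\frac{\nu_ks_k^2+\nu_{D-k}s_{D-k}^2}{2w_k}\ge\frac{\sin^4t}{3\delta^2}\Bigl(\frac{\nu_k}{t^2}+\frac{\nu_{D-k}}{(\pi-t)^2}\Bigr).$$

The first term on the right is at least $\frac13(\sin t/t)^4(k+\frac32)$, and $k\ge\max(3,32t/\pi)$. There are three ranges.

- For $t\le3\pi/32$, this term exceeds $1.41$.
- The function $\frac13(\sin t/t)^4(32t/\pi+\frac32)$ is log-concave, and it exceeds $1.41$ at both $t=3\pi/32$ and $t=1.3$. This covers the interval between them.
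- For $1.3\le t\le\pi/2$, use both terms, $\nu_k\ge1/k$ and $t^{-3}+(\pi-t)^{-3}\ge16/\pi^3$. The ratio is at least $16\sin^4(1.3)/(3\delta\pi^3)>1.5$.

This proves (10). Now divide the circle into the cells $\theta=2\pi j/D+\xi$, $|\xi|\le\delta$.

*Step 2: the case $a\ge1/6$.* Let $\Phi=F(j)$ on the $j$-th cell. Then $J(\Phi)=J(F)$ and $c_k=s_k\hat F_k$. Put $u=|c_1|^2=s_1^4a^2>0.027$ and $v=|c_2|$. We have

$$2s_1^2a^2\le2u+0.0065u,\qquad 2w_2y^2\le0.7v^2,\qquad \Theta(u,v)-0.7v^2\ge u^2/4 .$$

By (8) and (10), the left side of (5) exceeds the right side by at least $u^2/4-0.0065u>0$.

*Step 3: the case $a<1/6$.* Here a step function would lose too much of the first harmonic, so we tilt it inside each cell. Put $A=\hat F_1/s_1$ and

$$\Phi=F(j)(1+\eta),\qquad \eta=2\operatorname{Re}\bigl(Ae^{2\pi\mathrm ij/D}\zeta\bigr),\qquad \zeta=e^{\mathrm i\xi}-s_1 .$$

Write $\mathbb E_\xi$ for the average over a cell. Then $\mathbb E_\xi\zeta=0$, $\mathbb E_\xi|\zeta|^2=1-s_1^2\le\epsilon$ and $|\zeta|\le\delta$. So $|\eta|<0.04$, and $\Phi$ is a positive density. Its coefficients are

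$$c_k=s_k\hat F_k+A\tau_k^-\hat F_{k-1}+\bar A\tau_k^+\hat F_{k+1},\qquad \tau_k^\pm=s_{k\pm1}-s_1s_k. \tag{11}$$

The numbers $\tau_k^\pm$ are covariances under $\mathbb E_\xi$. Hence

$$|\tau_k^\pm|^2\le(1-s_1^2)(1-s_k^2)\le\epsilon\min(1,k^2\epsilon).$$

Put $n^2=a^4+y^2+y'^2$. We make three estimates.

(i) *The cost of tilting.* By Taylor's theorem,

$$\begin{aligned}J(\Phi)-J(F)&=\bigl\langle\mathbb E_\xi\bigl[F(1+\eta)\ln(1+\eta)-\ln(1+\eta)\bigr]\bigr\rangle\\&\le\Bigl\langle\mathbb E_\xi\Bigl[\frac{F+1}2\eta^2-\frac{F+2}6\eta^3+\frac{F+3}{10}\eta^4\Bigr]\Bigr\rangle .\end{aligned}$$

Expand $\eta$ into its two exponentials. The three terms are at most

$$2(1-s_1^2)a^2+\epsilon a^2y,\qquad \delta\epsilon\,(a^4+a^3y'/3),\qquad 6.4\,\delta^2\epsilon a^4,$$

respectively. Therefore

$$J(\Phi)\le J(F)+2(1-s_1^2)a^2+\epsilon n^2. \tag{12}$$

(ii) *The first two harmonics.* Equation (11) gives $c_1=A+\bar A\tau_1^+\hat F_2$. Consequently

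$$\bigl||c_1|-a\bigr|\le\epsilon ay,\qquad \bigl||c_2|-y\bigr|\le2\epsilon\,(y+a^2+y'/6).$$

It follows that $2|c_1|^2\ge2a^2-2\epsilon n^2$, and that $(|c_1|^2,|c_2|)$ lies within distance $3\epsilon n$ of $(a^2,y)$.

The form $\Theta$ is convex, and its gradient at $(a^2,y)$ has norm at most $5n$. Also $\Theta(a^2,y)\ge0.673y^2+0.1(a^4+y^2)$, because $1.4\times0.727>1$. Hence

$$2|c_1|^2+\Theta(|c_1|^2,|c_2|)\ge2a^2+2w_2y^2+0.1(a^4+y^2)-17\epsilon n^2. \tag{13}$$

(iii) *The other harmonics.* Use the norm $\|c\|^2=\sum_{k=3}^{D-3}\nu_k|c_k|^2$. For $k\ge3$ we have $\nu_k|\tau_k^\pm|^2\le\frac32\epsilon^{3/2}$. Every $w_m$ is at least $3\sin^2\delta/(2+\sin^2\delta)\ge4.4\epsilon$. Thus $\nu_k|\tau_k^\pm|^2\le(0.14)^2w_{k\pm1}$.

By (10), (11) and the triangle inequality,

$$\|c\|\ge\sqrt{1.4}\,B-0.28\,a\sqrt{B^2+w_2y^2}\ge1.13B-0.03y .$$

Since $(\|c\|+0.03y)^2\le1.045\,(\|c\|^2+0.02y^2)$, we obtain

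$$\|c\|^2\ge1.2B^2-0.02y^2. \tag{14}$$

Now combine (8) with (12)–(14), and use $18\epsilon<0.06$. The left side of (5) exceeds the right side by at least

$$0.04a^4+0.02y^2+0.2B^2-0.06y'^2\ \ge\ 0.04a^4+0.02y^2+0.01B^2 .$$

This is positive unless $F$ is constant. ∎

### 3.4 Loss of memory on the tree

Consider the infinite tree in which every vertex has $\alpha$ in-coming and $\alpha$ out-going arcs. In the *broadcast process*, the root has a uniform layer and the differences $h_i-h_j$ across the arcs $(i,j)$ are independent with law $K$. Let $I_\ell$ be the mutual information between the root and the vertices at distance $\ell$.

**Corollary 5.** *If $D=2$ or $D\ge32$, and $\beta<\beta_D$, then $I_\ell\to0$.*

*Proof.* Consider an observation made in the subtree of a child. The posterior density of the parent is $K$ or $K^*$ applied to the posterior density of the child. By Theorem 2, the information about the parent is at most $r_1$ times the information about the child.

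The subtrees of different children are independent given the parent, so their joint information about the parent is at most the sum of the separate informations. By induction, $I_\ell\le2\alpha r_1(br_1)^{\ell-1}\ln D$, and $br_1<1$. ∎

## 4 Exact results on the BRR ensemble

### 4.1 Random permutations and planting

It is convenient to build $G$ from $\alpha$ independent uniform permutations, with arcs $(i,\pi_c(i))$ for $c=1,\dots,\alpha$. Loops and parallel arcs are now allowed, and Eq. (3) still holds.

We use the standard consequence of Azuma's inequality for permutations. Consider a function of independent uniform permutations of total length at most $2\alpha N$, which changes by at most $L$ under a transposition. It deviates from its mean by more than $tN$ with probability at most

$$2\exp(-c_\alpha t^2N/L^2). \tag{15}$$

This applies to $\ln Z_D$, including $D=\infty$, with $L=2\beta$.

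By Schrijver's theorem [16], an $\alpha$-regular bipartite graph on $N+N$ vertices has at least $(\alpha!^2/\alpha^\alpha)^N$ ordered decompositions into perfect matchings. The number of BRR digraphs is at least a constant times $(\alpha N)!/\alpha!^{2N}$, since the configuration model is simple with probability bounded away from zero. So the BRR probability of any digraph exceeds its probability in the permutation ensemble by at most a factor

$$O\bigl(\alpha^{\alpha N}N!^\alpha/(\alpha N)!\bigr)=N^{O(1)} .$$

Exponential bounds therefore transfer to the BRR ensemble. In view of (15), **it suffices to prove Theorem 1 for $N^{-1}\mathbb E\ln Z_D$ in the permutation ensemble.** We work in that ensemble for the rest of this section.

Let $\mathsf H$ denote Shannon entropy. Fix a labelling $h$ of the vertices by a finite alphabet, with empirical law $\mu$. The *type* of a permutation $\pi$ is the empirical law $P$ of the pairs $(h_i,h_{\pi(i)})$. Both of its marginals equal $\mu$. By Stirling's formula, each possible type has probability

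$$\exp\bigl\{N\bigl(\mathsf H(P)-2\mathsf H(\mu)\bigr)+O(\ln N)\bigr\}, \tag{16}$$

and there are polynomially many types.

Let $D$ be finite, write $Z=Z_D$, and put $P_*(m,m')=K(m-m')/D$. By (3) and (16), permutations with types $P^1,\dots,P^\alpha$ contribute

$$\exp\Bigl\{N\phi_D-N\sum_c\mathrm{KL}(P^c\|P_*)+O(\ln N)\Bigr\}$$

to $\mathbb EZ$. Hence $\mathbb EZ=e^{N\phi_D+O(\ln N)}$.

The *planted law* is $\mathbb P^*(G,h)=\mathbb P(G)e^{-\beta R(h)}/(|\Omega_D|\,\mathbb EZ)$. Under it, $h$ given $G$ follows the Gibbs measure. It has three further properties.

1. For $\kappa>0$, the probability that some $\mathrm{KL}(P^c\|P_*)$ exceeds $\kappa$ is at most $e^{-\kappa N+O(\ln N)}$.

2. Given $h$ and the types, the $\pi_c$ are independent, and each is uniform among the permutations of its type. We can write $\pi_c=\sigma_c\pi_c^0\sigma_c'$, with $\pi_c^0$ fixed and $\sigma_c,\sigma_c'$ independent uniform permutations that preserve the layers. Thus (15) applies conditionally, with a constant independent of $D$.

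3. Given $h$ and the types, explore a fixed number of balls of fixed radius around independent uniform vertices. Up to an error $O(1/N)$, the balls are disjoint trees carrying independent Markov chains. The transition probabilities along and against $\pi_c$ are the normalized rows and columns of $P^c$.

The third property follows by revealing one arc at a time. Together with the first, it shows that the labelled balls converge in law to independent broadcast processes.

### 4.2 The $D$-segmentation problem

**Proof of Theorem 1(a) for finite $D$.** Jensen's inequality gives the upper bound. By Lipschitz continuity in $\beta$, it suffices to prove the lower bound for $\beta<\beta_D$.

Draw $(G,h)$ from $\mathbb P^*$, and let $h'$ be an independent Gibbs sample on the same $G$. Let $\mu$ be the empirical law of the pairs $(h_i,h'_i)$. We first show that

$$\mathsf H(\mu)\to2\ln D\quad\text{in probability}. \tag{17}$$

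Choose independent uniform vertices $v=(v_1,\dots,v_k)$. Let $X$ and $X'$ list their layers in $h$ and in $h'$. With probability tending to one, the balls of radius $\ell$ around these vertices are disjoint trees. On this event, let $Y$ list the layers of $h$ on their boundaries, and let $\mathbf n$ be the vector of layer counts in their interiors.

Condition on $G$, on $v$, and on all layers outside the interiors. This determines $Y$. It also determines $\mathbf n$, because the layer sizes are fixed. By (3), the conditional law of the interiors depends only on $(Y,\mathbf n)$.

For fixed $\ell$, the vector $\mathbf n$ takes at most polynomially many values in $k$. The convergence to independent broadcast processes now gives

$$\begin{aligned}\mathsf H(X\mid G,v)&\ge\mathsf H(X\mid Y,\mathbf n)-o(1)\\&\ge k(\ln D-I_\ell)-O_\ell(\ln k)-o(1).\end{aligned}$$

Given $(G,v)$, the lists $X$ and $X'$ are independent and have the same law. So $\mathsf H(X,X')\ge2\mathsf H(X\mid G,v)$.

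On the other hand, we can describe $(X,X')$ by its empirical law and then by its arrangement. Concavity of entropy gives

$$\mathsf H(X,X')\le k\,\mathbb E^*\mathsf H(\mu)+D^2\ln(k+1).$$

Let $N\to\infty$, then $k\to\infty$, and then $\ell\to\infty$. By Corollary 5 we get $\mathbb E^*\mathsf H(\mu)\to2\ln D$. Since $\mathsf H(\mu)\le2\ln D$, this proves (17).

Fix $\eta>0$, and call a pair $(h,h')$ *typical* if $\mathsf H(\mu)\ge2\ln D-\eta$. Let $\mathcal A$ be the event that two independent Gibbs samples on $G$ form a typical pair with probability at least $1/2$. By (17),

$$\mathbb E[Z\mathbf 1_{\mathcal A}]=\mathbb P^*(\mathcal A)\,\mathbb EZ\ge\tfrac12\mathbb EZ$$

for large $N$.

For a typical pair, apply (16) to the alphabet $\mathbb Z_D^2$. Apart from the factor $e^{2N\phi_D}$, each permutation, when of type $P$, contributes the exponent

$$N\bigl[4\ln D-2\mathsf H(\mu)-\mathrm{KL}(P\|P_*\otimes P_*)\bigr]+O(\ln N)\le2\eta N+O(\ln N)$$

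to $\mathbb Ee^{-\beta R(h)-\beta R(h')}$. On $\mathcal A$, typical pairs supply at least half of $Z^2$. Hence

$$\mathbb E[Z^2\mathbf 1_{\mathcal A}]\le(\mathbb EZ)^2e^{2\alpha\eta N+O(\ln N)} .$$

The Paley–Zygmund inequality gives $\mathbb P(Z\ge\mathbb EZ/4)\ge e^{-2\alpha\eta N-O(\ln N)}$. Since $\eta$ is arbitrary, comparison with (15) gives $\liminf N^{-1}\mathbb E\ln Z\ge\phi_D$. ∎

**Proof of Theorem 1(b) for finite $D$.** We show that the configurations dominating $\mathbb EZ$ would force an eigenvalue that a typical digraph does not have.

Write $\lambda_1=|\lambda_1|\omega$, and define unitary operators on $\mathbb C^N$ by $(U_cf)(i)=\bar\omega f(\pi_c(i))$. Let $W_\ell$ be the sum of the $m=2\alpha b^{\ell-1}$ reduced words of length $\ell$ in $U_1^{\pm1},\dots,U_\alpha^{\pm1}$. This operator is self-adjoint. Put

$$\chi_i=e^{2\pi\mathrm ih_i/D},\qquad T(G,h)=N^{-1}\chi^*W_\ell\chi .$$

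Since $b|\lambda_1|^2>1$, we can fix $\ell$ such that

$$m|\lambda_1|^\ell\ge(\ell+1)\sqrt m+3. \tag{18}$$

We use two published results.

- Bordenave and Collins [17, Theorem 3] prove the following. For any fixed polynomial in independent uniform permutation matrices and their inverses, the norm on the orthogonal complement of the constants converges in probability to its norm in the regular representation of the free group.
- Haagerup's inequality [18] bounds the latter norm by $(\ell+1)$ times the Euclidean norm of the coefficients, when all words have length $\ell$.

The mean of $\chi$ is $O(1/N)$ for every $h\in\Omega_D$. So there is an event $\mathcal E$, with $\mathbb P(\mathcal E)\to1$, on which

$$T(G,h)\le(\ell+1)\sqrt m+1\le m|\lambda_1|^\ell-2\qquad\text{for all }h\in\Omega_D. \tag{19}$$

Now work under $\mathbb P^*$, conditionally on $h$ and the types. By property 3, each word contributes $\langle\bar\chi\,V_1\cdots V_\ell\chi\rangle+o(1)$ to the mean of $T$. Here $\chi$ is viewed as a character of $\mathbb Z_D$. Each $V_t$ is the Markov operator of a type or of its transpose, multiplied by $\bar\omega$ or $\omega$ respectively. Its $L^2$ norm is at most $1+o(1)$.

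For the type $P_*$ we would have $V_t\chi=|\lambda_1|\chi$. Suppose that $\mathrm{KL}(P^c\|P_*)\le\kappa$ for all $c$. Pinsker's inequality, applied to each row or column, gives

$$\bigl\|V_t\chi-|\lambda_1|\chi\bigr\|_2\le\sqrt{2\kappa}+o(1).$$

Take $\kappa=1/(8m^2\ell^2)$. Telescoping over the $\ell$ factors shows that the conditional mean of $T$ is at least $m|\lambda_1|^\ell-\frac12-o(1)$.

A transposition changes $NT$ by $O(m\ell)$. Properties 1 and 2 therefore give, for large $N$,

$$\mathbb P^*\bigl(T\le m|\lambda_1|^\ell-2\bigr)\le e^{-2cN},$$

where $c>0$ depends only on $\alpha$ and $\ell$. By (19), $\mathbb E[Z\mathbf 1_{\mathcal E}]\le e^{-2cN}\mathbb EZ$. Markov's inequality and the bounds $-\alpha\beta\le N^{-1}\ln Z\le0$ now yield

$$\limsup_{N\to\infty}N^{-1}\mathbb E\ln Z_D\le\phi_D(\beta)-c. \tag{20}$$

This proves the claim. ∎

### 4.3 The feedback arc set problem

Cutting a uniform ordering $\sigma$ into consecutive blocks produces a uniform $h\in\Omega_D$. If $L(h)$ is the number of arcs lying within layers, then

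$$R(h)\le R(\sigma)\le R(h)+L(h). \tag{21}$$

In particular $Z_\infty\le Z_D$.

**Proof of Theorem 1(b) for $D=\infty$.** As $D\to\infty$, we have $r_1\to\beta^2/(\beta^2+4\pi^2)$. This exceeds $1/b$ when $\beta>\beta_\infty$. One value of $\ell$ therefore satisfies (18) for all large $D$, so (20) holds with one constant $c$. Use $Z_\infty\le Z_D$ and let $D\to\infty$. ∎

**Proof of Theorem 1(a) for $D=\infty$.** Again we may assume $\beta<\beta_\infty$. Then $\beta<\beta_D$ for all large $D$. Fix $\eta>0$ and $h\in\Omega_D$.

For any $t$ prescribed vertices, the probability that $\pi_c$ keeps each in its own layer is at most

$$\frac{\lceil N/D\rceil^t}{N(N-1)\cdots(N-t+1)}\le\Bigl(\frac3D\Bigr)^t$$

for large $N$. Here we used that the denominator is at least $(N/e)^t$. Hence, if $D$ is large enough,

$$\mathbb P\bigl(L(h)>\eta M\bigr)\le2^M(3/D)^{\eta M}\le e^{-(\beta+1)M}.$$

By Markov's inequality, w.h.p. the fraction of configurations with $L(h)>\eta M$ is at most $\frac12e^{-\beta M}\le\frac12Z_D$. Then (21) gives

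$$\tfrac12e^{-\beta\eta M}Z_D\le Z_\infty\le Z_D\qquad\text{w.h.p.}$$

Apply the result for finite $D\ge32$, let $D\to\infty$, and then let $\eta\to0$. ∎

## 5 Application to counting orderings

Let $\mathcal N(\rho)$ be the fraction of orderings of a BRR digraph that have at most $\rho M$ feedback arcs. Define

$$\Sigma(\rho)=\inf_{\beta>0}\Bigl[\beta\rho+\ln\frac{1-e^{-\beta}}\beta\Bigr],\qquad \varrho(\beta)=\frac1\beta-\frac1{e^\beta-1},\qquad \rho_c=\varrho(\beta_\infty).$$

The function $\varrho$ decreases from $1/2$ to $0$. For $0<\rho<1/2$, the infimum is attained where $\varrho(\beta)=\rho$. To exponential order, $e^{M\Sigma(\rho)}$ is the probability that $M$ independent uniform variables on $[0,1]$ have sum at most $\rho M$.

**Corollary 6.** *Let $\alpha\ge2$. If $\rho_c<\rho<1/2$, then $M^{-1}\ln\mathcal N(\rho)\to\Sigma(\rho)$ in probability. If $0<\rho<\rho_c$, there is $c>0$ such that $\mathcal N(\rho)\le e^{M(\Sigma(\rho)-c)}$ w.h.p.*

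*Proof.* Both upper bounds follow from Theorem 1 and the inequality $\mathcal N(\rho)\le e^{\beta\rho M}Z_\infty(\beta)$, taken at $\varrho(\beta)=\rho$.

For the lower bound, take $\eta>0$ small and choose $\beta<\beta_\infty$ with $\varrho(\beta)=\rho-\eta$. Note that $\phi_\infty'=-\alpha\varrho$. Apply Theorem 1(a) at $\beta$ and at two nearby points. Chernoff's bound then shows that w.h.p. at least half of $Z_\infty(\beta)$ comes from orderings with $|R/M-\varrho(\beta)|\le\eta$. Hence

$$\mathcal N(\rho)\ge\tfrac12Z_\infty(\beta)\,e^{\beta(\rho-2\eta)M}.$$

Let $N\to\infty$ and then $\eta\to0$. ∎

Thus the arcs can be counted as if they were independent down to the feedback fraction $\rho_c$, and no further. Table 1 shows that this point lies well above the predicted optimum.

**Table 1.** The transition point for orderings. The last row is the non-rigorous replica-symmetric prediction of [1] for the minimum fraction of feedback arcs.

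| $\alpha$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| $\beta_\infty$ | 4.4429 | 3.1416 | 2.5651 | 2.2214 | 1.4810 |
| $\rho_c$ | 0.2132 | 0.2731 | 0.3065 | 0.3285 | 0.3809 |
| predicted minimum | 0.0939 | 0.1456 | 0.1800 | 0.2053 | 0.2760 |

The theorem also applies to the two segmentation examples examined in [1], both at $\alpha=5$. For $D=64$, the transition is exactly at $\beta_{64}\approx2.2204$. For $D=4$, the paramagnetic formula fails for all $\beta>\beta_4\approx1.980$. This is long before the value $\beta\approx5.746$ at which the replica-symmetric entropy computed there becomes negative.

## 6 Conclusion and outlook

We have located the phase transition of the FAS problem on BRR digraphs for every $\alpha\ge2$, and found the free energy throughout the high-temperature phase. The same results hold for $D$-segmentation when $D=2$ or $D\ge32$.

For $3\le D\le31$ we have proved only that the paramagnetic formula fails beyond $\beta_D$. The number $32$ comes from the estimates in Sec. 3.3 and can probably be lowered. The case $D=3$ needs a different method. There

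$$r_1\operatorname{Ent}f-\operatorname{Ent}(Kf)=-\tfrac13\operatorname{Re}\bigl[(r_1-\lambda_1^3)\hat f_1^{\,3}\bigr]+O(|\hat f_1|^4)$$

takes both signs, so the inequality of Theorem 2 is false.

We have not determined the free energy beyond $\beta_D$, or the minimum number of feedback arcs. The nature of the low-temperature phase, including whether replica symmetry breaks immediately at $\beta_D$, remains open. The clock representation (3) is exact at all temperatures and offers a starting point for these questions.

## References

1. Y.-Z. Xu and H.-J. Zhou, Optimal segmentation of directed graph and the minimum number of feedback arcs, arXiv:1705.05946.
2. J.-H. Zhao and H.-J. Zhou, Feedback arcs and node hierarchy in directed networks, arXiv:1612.05347.
3. K. Celano, N. Sieger and S. Spiro, Eulerian polynomials for digraphs, arXiv:2309.07240.
4. H. Huang, J. Ma, A. Shapira, B. Sudakov and R. Yuster, Large feedback arc sets, high minimum degree subgraphs, and long cycles in Eulerian digraphs, arXiv:1202.2602.
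5. K. Perrot and T. V. Pham, Feedback arc set problem and NP-hardness of minimum recurrent configuration problem of chip-firing game on directed graphs, Ann. Comb. 19 (2015).
6. H. Kesten and B. P. Stigum, Additional limit theorems for indecomposable multidimensional Galton–Watson processes, Ann. Math. Statist. 37 (1966).
7. W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Broadcasting on trees and the Ising model, Ann. Appl. Probab. 10 (2000).
8. A. Sly, Reconstruction of symmetric Potts models, arXiv:0811.1208.
9. OpenAI, The exact reconstruction threshold for the three-state symmetric channel; The reconstruction threshold for the ferromagnetic four-state Potts model. Preprints (2026), github.com/openai/math.
10. Y. Gu and Y. Polyanskiy, Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems, arXiv:2005.05444.
11. C. Shriver, Typical sofic entropy and local limits for free group shift systems, arXiv:2308.08041.
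12. A. Coja-Oghlan, C. Efthymiou, N. Jaafari, M. Kang and T. Kapetanopoulos, Charting the replica symmetric phase, Commun. Math. Phys. 359 (2018).
13. R. L. Frank and P. Ivanisvili, The sharp log Sobolev inequality on finite cycles, arXiv:2605.29035.
14. G. Blower, Free and classical entropy over the circle, J. Inequal. Pure Appl. Math. 8 (2007), Article 1.
15. B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, American Mathematical Society (2005), Chapter 2.
16. A. Schrijver, Counting 1-factors in regular bipartite graphs, J. Combin. Theory Ser. B 72 (1998).
17. C. Bordenave and B. Collins, Eigenvalues of random lifts and polynomials of random permutation matrices, Ann. of Math. 190 (2019); arXiv:1801.00876.
18. U. Haagerup, An example of a non nuclear C*-algebra, which has the metric approximation property, Invent. Math. 50 (1979).
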